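# Collaboration in Place of Resets: The Minimax Rate of Personalized Federated Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents whose value functions share a linear subspace can train personalized policies together, but how much their actors gain has been unclear. Wang, Yang and Su (2026) state the rate $\tilde O(1/((1-\gamma)^6\sqrt{TK}))$ for the time-averaged squared policy gradient of $K$ agents. They use a reset simulator and $2K^2$ transitions per round, and they assume that every policy explores all features. We determine how far this guarantee can be improved. Let each agent have one trajectory of $T$ transitions, without resets. Assume that the initial policies explore all features, while other policies need only explore the shared subspace. We prove that the minimax rate is then $\tilde\Theta(1/((1-\gamma)\sqrt{TK}))$ for $T\ge K^3/(1-\gamma)^6$. The lower bound holds for all algorithms, and the matching algorithm needs no diversity assumption. The speedup disappears if the agents do not communicate, or if exploration of the subspace is no longer assumed.

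## 1 Introduction

Personalized federated reinforcement learning lets agents in different environments pool their experience while each keeps its own policy. A common model of what they share is a rank-$r$ subspace of a $d$-dimensional feature space. In regression, such a subspace saves at most a factor of about $d/r$ in samples, because each agent must still fit its own head [4].

Wang, Yang and Su [1] bring this model to actor-critic learning. With $H=1/(1-\gamma)$, they state rates $\tilde O(H^4/\sqrt{TK})$ for the critic and $\tilde O(H^6/\sqrt{TK})$ for the actor after $T$ rounds. They leave the dependence on $H$ open and give no lower bound. Their batch size grows as $K^2$, so these rates do not by themselves show that an agent gains from the others. They also require resets, diverse value functions in every round, and full exploration by every policy.

Full exploration is a demanding assumption. A trained policy may stop visiting some states, and without resets the agent then stops learning about them. Those states can still affect the objective through the initial distribution. We show that in this situation a shared critic gives the actor a linear speedup.

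**Contributions.**

- We construct a twelve-state example on which every algorithm without resets has time-averaged squared gradient $\Omega(H/\sqrt{TK})$. Here and below, $T$ counts transitions per agent. With resets, the same bound holds for the sum of the actor and critic errors.
- We match this bound up to logarithms, for both actor and critic, on general state spaces. The algorithm uses neither resets nor diversity. If the initial value functions are diverse, one exchange of messages attains the leading term up to a constant.
- We show that agents who do not communicate incur $\Omega(H/\sqrt T)$. The speedup is therefore a full factor $K$ in samples, although our example has $d/r=4/3$.

The table shows where the speedup occurs. In each row, the initial policies explore all features and $T\ge K^3H^6$.

| Every policy is assumed to explore | Squared gradient without resets |
|---|---|
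| all features, as in [1] | $\tilde O(H^2T^{-2/3})$, with no communication |
| the shared subspace | $\tilde\Theta(H/\sqrt{TK})$ |
| nothing | $\Omega(H/\sqrt T)$, for every $K$ |

Appendix A discusses related work and the sources of our techniques.

## 2 Preliminaries

**Markov decision process.** An agent has a measurable state space $\mathcal S$, a finite action space $\mathcal A$, a kernel $P$ and rewards $|R(s,a)|\le1$. The policy $\pi_\theta$, $\theta\in\mathbb R^p$, has discounted value function $V_\theta$, state kernel $\mathcal K_\theta$ and stationary distribution $\mu_\theta$. The objective is $J(\theta)=\mathbb E_{s\sim\eta}V_\theta(s)$, where $\eta$ is a known initial distribution.

The features $\phi:\mathcal S\to\mathbb R^d$ are known and satisfy $\|\phi\|\le1$. Write $\Sigma_\theta=\mathrm{Cov}_{\mu_\theta}(\phi)$ and $\bar\phi=\mathbb E_\eta\phi$. Unmarked norms are Euclidean or Frobenius.

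**Stationary moments.** Attach to each transition the vector
$$\Upsilon(s,a,s')=\big(R,\ \phi(s),\ R\phi(s),\ \phi(s)(\phi(s)-\gamma\phi(s'))^\top\big),\qquad \|\Upsilon\|\le3 .$$
We call the four parts of such a vector $\xi_R,\xi_\phi,\xi_b,\xi_A$, and label the rows of a Jacobian in the same way. Let $\Xi(\theta)$ be the stationary mean of $\Upsilon$ under $\pi_\theta$, and put $F(\theta)=(\Xi(\theta),\partial_\theta\Xi(\theta))$.

**Likelihood ratios.** A *block* is a run $\tau=(s_0,a_0,\dots,s_L)$ of $L$ transitions. Define
$$\ell_\theta(\tau)=\sum_{i<L}\log\pi_\theta(a_i|s_i),\qquad f(\theta,\tau)=\big(\Upsilon,\ \Upsilon\,\nabla\ell_\theta(\tau)^\top\big),$$
where $\Upsilon$ is evaluated at the last transition. For a block played with $\pi_\theta$, this is a nearly unbiased estimate of $F(\theta)$ (Lemma 4).

## 3 Problem Formulation

Agents $k=1,\dots,K$ have their own kernels $P^k$, rewards $R^k$ and given initial parameters $\theta^k_{\rm in}$. There is an unknown orthonormal matrix $\mathbf B^*\in\mathbb R^{d\times r}$, with $r$ known, such that
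$$V^k_\theta(s)=c^k_\theta+\phi(s)^\top z^k_\theta,\qquad z^k_\theta\in\mathrm{col}(\mathbf B^*),\qquad\text{for all }k,\theta,s. \tag{1}$$
This is the model of [1] with a personal intercept. The intercept carries the part of the value that grows with $H$, which lets our constants be independent of $\gamma$.

Each agent starts at an independent draw from $\eta$. At step $t=0,\dots,T-1$ it chooses a parameter $\theta^k_t$ and a critic $(\hat c^k_t,\hat z^k_t)$. These may depend on all data observed so far by all agents. It then draws an action from $\pi_{\theta^k_t}$ and observes the reward and the next state.

Following [1], we average the errors over the policies that are executed:
$$\bar G_T=\frac1{KT}\sum_{k,t}\mathbb E\|\nabla J^k(\theta^k_t)\|^2,\qquad 
\bar X_T=\frac1{KT}\sum_{k,t}\mathbb E\big\|(\hat c^k_t,\hat z^k_t)-(c^k_{\theta^k_t},z^k_{\theta^k_t})\big\|^2 .$$

There are no resets unless we say so. *With resets*, an agent may start fresh trajectories from $\eta$ at will and choose which one to advance at each step. This covers the two chains used in [1].

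## 4 Algorithm: Reset-Free Federated Actor-Critic

Each agent tracks $F(\theta)$ along its own trajectory, and the shared subspace converts these moments into a policy gradient. We omit the index $k$ where possible. With the constants $\rho,\lambda,L_1$ of Section 5 and a small constant $\alpha_0$, set
$$L=\Big\lceil\frac{2\log T}{\log(1/\rho)}\Big\rceil,\qquad \beta=T^{-2/3},\qquad \alpha=\frac{\alpha_0}{L^2T^{1/3}},\qquad \kappa=(1-\sqrt\rho)\lambda .$$
Let $\Pi$ be the projection onto $\mathcal F=\{(\xi,D):\|\xi\|\le3,\ \|D\|\le9L_1/(1-\rho)\}$.

**Critic.** Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\mathrm{inv}(M)=\chi(\kappa^2\|M^{-1}\|^2/d)M^{-1}$, with $\mathrm{inv}(M)=0$ for singular $M$. This map is smooth, because it vanishes near singular matrices. The centered least-squares TD solution in a subspace $\mathbf B$ is
$$\mathsf z(\mathbf B,\xi)=\mathbf B\,\mathrm{inv}\big(\mathbf B^\top[\xi_A-(1-\gamma)\xi_\phi\xi_\phi^\top]\mathbf B\big)\,\mathbf B^\top(\xi_b-\xi_R\xi_\phi).$$
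For $F=(\xi,D)$, we append its derivative:
$$\mathsf Z(\mathbf B,F)=\big(\mathsf z(\mathbf B,\xi),\ \partial_\xi\mathsf z(\mathbf B,\xi)D\big)\in\mathbb R^{d\times(1+p)} .$$

**Actor.** For $F=(\xi,D)$ and $Z=(z,Y)$, the intercept and gradient estimates are
$$\mathsf c(F,Z)=H\xi_R-\xi_\phi^\top z,\qquad \mathsf g(F,Z)=HD_R^\top+Y^\top(\bar\phi-\xi_\phi)-D_\phi^\top z .$$

> **Algorithm 1 (one agent).** Play $\lceil T^{1/3}\rceil$ blocks with $\vartheta_0=\theta_{\rm in}$. Average $f(\vartheta_0,\cdot)$ over them and apply $\Pi$ to get $\hat F_0$. Then run as many rounds $j=0,\dots,N-1$ of $5L$ steps as fit.
>
> 1. Using the server's distribution $Q_j$ over subspaces, set $\hat Z_j=\int\mathsf Z(\mathbf B,\hat F_j)\,Q_j(d\mathbf B)$. The critic for this round is $\mathsf c(\hat F_j,\hat Z_j)$ together with the first column of $\hat Z_j$.
> 2. Set $g_j=\mathsf g(\hat F_j,\hat Z_j)/H$ and $\vartheta_{j+1}=\vartheta_j+\alpha g_j$.
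> 3. For $4L$ steps, run a probe (defined below) if the server asks for one. Otherwise play $\vartheta_j$.
> 4. Play one block $\tau$ with $\vartheta_{j+1}$. With $W=\exp(\ell_{\vartheta_j}(\tau)-\ell_{\vartheta_{j+1}}(\tau))$, set
> $$\hat F_{j+1}=\Pi\big[f(\vartheta_{j+1},\tau)+(1-\beta)\big(\hat F_j-Wf(\vartheta_j,\tau)\big)\big].$$
>
> Outside the rounds, play $\theta_{\rm in}$ and report the zero critic.

**Server, rule A (probing).** Let $\mathcal N$ be a $1/T$-net of the orthonormal $d\times r$ matrices, with $|\mathcal N|\le(3\sqrt r\,T)^{dr}$. Let $Q_0$ be uniform on $\mathcal N$, and put $\epsilon=\min\{1/K,\ L^3/(H\sqrt{TK})\}$. In each round, with probability $K\epsilon$, the server asks one uniformly chosen agent to probe.

That agent plays $\theta_{\rm in}$ for $L$ steps and reaches a state $s$. It then plays a block $\tau$ with $\vartheta_j$ and records the row vector
$$U=\Big(\sum_{i<L}\gamma^iR_i\Big)\big(1,\nabla\ell_{\vartheta_j}(\tau)^\top\big).$$
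It repeats this once to get $(s',U')$. It sends $x=\phi(s)-\phi(s')$, $y=U-U'$ and $\hat F_j$.

The server multiplies the weight of each $\mathbf B\in\mathcal N$ by $\exp(-\|y-x^\top\mathsf Z(\mathbf B,\hat F_j)\|^2/(2R_0^2))$ and renormalizes. Here $R_0=O(L^2)$ is a deterministic bound on these residual norms.

**Server, rule B (one exchange).** Before Algorithm 1, each agent plays $\theta_{\rm in}$ for $n=\lceil\max\{\sqrt{T/K}/H,\ T^{1/3}\}\rceil$ steps. It averages $\Upsilon$ to get $\hat\xi^k$ and sends $\tilde z^k=\mathsf z(I,\hat\xi^k)$. The server returns the top $r$ eigenvectors $\hat{\mathbf B}$ of $\frac1K\sum_k\tilde z^k\tilde z^{k\top}$. Every $Q_j$ is the point mass at $\hat{\mathbf B}$, and there are no probes.

**Remark 1 (On the horizon).** In $\mathsf g$, the factor $H$ multiplies only $D_R$, which the agent estimates by itself. Subspace errors are never amplified by $H$. This is why the leading term has only one power of $H$.

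## 5 Convergence Analysis

The assumptions hold for every agent.

**Assumption 1 (One-step contraction).** For some $\rho\in(0,1)$ and all $\theta,s,s'$, we have $d_{TV}(\mathcal K_\theta(s,\cdot),\mathcal K_\theta(s',\cdot))\le\rho$.

**Assumption 2 (Smooth policies).** The score $\nabla\log\pi_\theta(a|s)$ is bounded by $L_1$ and is $L_2$-Lipschitz in $\theta$.

**Assumption 3 (Initial exploration).** $\Sigma_{\theta_{\rm in}}\succeq\lambda I_d$.

**Assumption 4 (Head exploration).** $\mathbf B^{*\top}\Sigma_\theta\mathbf B^*\succeq\lambda I_r$ for all $\theta$.

Assumptions 1 and 2 are made in [1]. When the features include a constant, the exploration assumption of [1] bounds $\Sigma_\theta$ below for every $\theta$, so it implies Assumptions 3 and 4. Only rule B needs the next condition, which [1] imposes in every round.

**Assumption 5 (Initial diversity).** The $r$-th largest eigenvalue of $S=\frac1K\sum_kz^k_{\theta_{\rm in}}z^{k\top}_{\theta_{\rm in}}$ is at least $\nu>0$.

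We write $C$ for constants that depend only on $\rho,\lambda,L_1,L_2$, and on $\nu$ under rule B. They do not depend on $\gamma,K,T,p,\mathcal S$ or $\mathcal A$. Note that $r\le d\le1/\lambda$, since $\operatorname{tr}\Sigma_\theta\le1$. Throughout, $T\ge2$.

### 5.1 Main Convergence Results

Assumptions 1–4 are in force in this subsection. Define
$$Z(\theta)=(z_\theta,\partial_\theta z_\theta),\qquad e_j=\hat F_j-F(\vartheta_j),\qquad \Delta_j=\|\hat Z_j-Z(\vartheta_j)\|.$$
For a quantity indexed by agents and rounds, write $\langle a\rangle=\frac1K\sum_k\sum_{j<N}\mathbb E\,a^k_j$.

**Lemma 1 (Extrapolation).** The map $\mathsf Z$ is bounded by $C$ and $C$-Lipschitz on $\{\|\mathbf B\|_{\rm op}\le1\}\times\mathcal F$. For all $\theta$, we have $Z(\theta)=\mathsf Z(\mathbf B^*,F(\theta))$. If $\hat F\in\mathcal F$ and $\|\hat Z\|\le C$, then
$$|\mathsf c(\hat F,\hat Z)-c_\theta|+\|\mathsf g(\hat F,\hat Z)-\nabla J(\theta)\|\le C\big(H\|\hat F-F(\theta)\|+\|\hat Z-Z(\theta)\|\big).$$

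**Lemma 2 (Subspace analysis).** We have
$$\langle\Delta^2\rangle\le C\langle\|e\|^2\rangle+\mathcal M\,T/L. \tag{2}$$
Under rule A, $\mathcal M=C\big(\frac1T+\frac{L^6}{\epsilon KT}\big)$. Under rule B and Assumption 5, $\mathcal M=C\big(\frac1{nK}+\frac1{n^2}\big)$.

**Lemma 3 (Policy gradient analysis).** Suppose that (2) holds. Let $\varphi$ be the expected fraction of steps spent on probes or on the sampling of rule B. If $\alpha_0$ is a sufficiently small constant, then
$$\bar G_T+\bar X_T\le C\big(\mathcal M+H^2\varphi+H^2L^3T^{-2/3}\big).$$

**Theorem 1 (Convergence).** Under Assumptions 1–4, Algorithm 1 with rule A satisfies
$$\bar G_T+\bar X_T\le C\log^3T\,\Big(\frac H{\sqrt{TK}}+\frac{H^2}{T^{2/3}}\Big).$$
Under Assumptions 1–5, with rule B it satisfies
$$\bar G_T+\bar X_T\le C\Big(\frac H{\sqrt{TK}}+\frac{H^2\log^3T}{T^{2/3}}\Big).$$

**Remark 2 (On uniform exploration).** Suppose that $\Sigma_\theta\succeq\lambda I$ for all $\theta$. Then we may take $\mathbf B^*=I$ and let $Q_j$ be the point mass at $I$. Lemma 3 applies with $\mathcal M=\varphi=0$ and gives the first row of the table. So under the exploration assumption of [1], the term $1/\sqrt{TK}$ can be removed without any collaboration.

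### 5.2 Lower Bounds

In the following family, the states that reveal the subspace are reached only by policies with a large gradient.

**States and rewards.** A state is $(x,w)$, with $x\in\{\pm\mathrm e_1,\pm\mathrm e_2,\pm\mathrm e_3\}\subset\mathbb R^3$ and $w\in\{\pm1\}$. Its reward is $w$ and its feature vector is $(x,w)/\sqrt2$. Call it *hidden* if $x=\pm\mathrm e_3$.

**Policies.** An action is $(b,v)$, with $b\in\{0,1\}^4$ and $v\in\{\pm\mathrm e_1,\pm\mathrm e_2\}\subset\mathbb R^2$. For $\theta\in\mathbb R^2$, the bits of $b$ are independent with mean $\sigma=1/(1+e^{-\theta_1})$. Independently, $v$ has probability $\frac14+\frac18v^\top(\cos\theta_2,\sin\theta_2)^\top$. Every agent has $\theta_{\rm in}=0$.

**Transitions.** If $b$ has exactly two ones, then $x'$ is uniform on $\{\pm\mathrm e_3\}$. Otherwise it is uniform on $\{\pm\mathrm e_1,\pm\mathrm e_2\}$. Given the state and action, $w'$ is independent of $x'$ and has mean
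$$\tfrac14b_1+\tfrac14x^\top M_{u_k}O_kv,\qquad M_u=\begin{pmatrix}1&0\\0&1\\1&u\end{pmatrix}.$$
The action map $O_k$ is the rotation by $k\pi/2$. The numbers $u_k\in[-1,1]$ are the only unknowns.

**Theorem 2 (Lower bounds).** Let $\gamma\ge1/2$. These instances satisfy Assumptions 1–3 with $\rho=1/4$, $L_1=5$, $L_2=2$ and $\lambda=1/20$. When all $u_k$ equal some $u$, they satisfy (1) and Assumption 4 with $r=3$. If also $K\ge4$, they satisfy Assumption 5 with $\nu=2^{-11}$.

In each case below, there is a fixed $\eta$ for which the statement holds for every algorithm.

- **(a)** If $T\ge KH^2$, some common $u$ gives $\bar G_T\ge2^{-11}H/\sqrt{TK}$.
- **(b)** If $T\ge KH^2$ and resets are allowed, some common $u$ gives $\bar G_T+\bar X_T\ge2^{-11}H/\sqrt{TK}$.
- **(c)** If $T\ge H^2$ and the agents do not communicate, some common $u$ gives $\bar G_T\ge2^{-11}H/\sqrt T$.
- **(d)** If $T\ge H^2$, some $(u_1,\dots,u_K)$ gives $\bar G_T\ge2^{-11}H/\sqrt T$. Here (1) holds with $r=4$, and Assumption 4 is dropped.

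Informally, visiting hidden states a fraction $\varphi$ of the time costs $H^2\varphi$. It leaves an error $1/(\varphi KT)$ in the estimate of $u$. The best $\varphi$ gives $H/\sqrt{TK}$.

**Corollary (Minimax rate).** Fix constants no more restrictive than those of Theorem 2. For $\gamma\ge1/2$ and $T\ge K^3H^6$, the minimax value of $\bar G_T$ under (1) and Assumptions 1–4 is
$$\tilde\Theta\Big(\frac1{(1-\gamma)\sqrt{TK}}\Big).$$
Without communication it is $\tilde\Theta(1/((1-\gamma)\sqrt T))$. If Assumption 5 is added, $K\ge4$ and $T\ge K^3H^6\log^{18}T$, the first statement holds with $\Theta$ in place of $\tilde\Theta$.

*Proof.* In these ranges, the first term in each bound of Theorem 1 dominates. Combine it with Theorem 2(a). For agents who do not communicate, use Theorem 1 with $K=1$ and Theorem 2(c). ∎

## 6 Conclusion and Discussions

The rate $1/\sqrt{TK}$ is attainable with $T$ transitions per agent, without resets, diversity or uniform exploration. Its dependence on $T$, $K$ and $1-\gamma$ is then optimal. The agents gain by dividing the cost of the exploration that identifies the subspace.

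There are four limitations.

- The lower bounds concern the weakened exploration assumption, as Remark 2 shows they must.
- They charge every executed policy, so they do not apply to a criterion that scores only the final policy.
- We have not determined the rate for $T<K^3H^6$, or the best dependence on $\lambda$ and $\rho$.
- Rule B runs in polynomial time, but rule A maintains $T^{O(dr)}$ weights.

# Appendices

## A Related Work

**Personalized federated learning.** Upper bounds with a speedup are stated for personalized TD learning in [2, 3] and for actor-critic in [1]. Minimax rates for shared subspaces in regression appear in [4, 5], where the data do not depend on the learner's decisions. We quote the rates of [1] as stated and use none of its results.

**Paying for exploration.** The closest earlier mechanism is that of Lee et al. [6]. They prove regret $\tilde O(\sqrt{T/K})$ in multi-task linear-quadratic control when the heads stay identifiable under the optimal controller. Assumption 4 is the analogue of their condition, and the idea of dividing exploration among agents appears there. Their upper bound assumes diverse heads and an accurate initial representation. Theorem 1 needs neither, treats general MDPs, and is matched by Theorem 2. Our lower bound uses the two-point method for problems in which good decisions are uninformative [7, 8]. Part (b) resembles the trade-off between regret and inference in [9].

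**Policy gradients without resets.** The usual actor update on stationary samples does not follow $\nabla J$ [10]. The recent single-trajectory bound of [11] retains an error floor from this mismatch. Evaluating a learned derivative of the critic at the initial distribution is an idea of [12].

**Tools.** We use least-squares TD [13], likelihood-ratio gradients of stationary means [14], and recursive momentum with importance weights [15, 16]. The exponent $2/3$ is the usual one for the last method, and we do not claim it as new. Rule A combines occasional exploration [17] with exponential weights [18]. Rule B is a spectral estimator in the style of [5], analyzed like one-shot averaging [19].

## B Preliminary Results

Write $\mathbb E_{\theta,s}$ for expectation when $\pi_\theta$ is played from $s$. Let $\Upsilon_i=\Upsilon(s_i,a_i,s_{i+1})$ and $\Xi_i(\theta,s)=\mathbb E_{\theta,s}\Upsilon_i$. Assumption 1 gives
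$$\|\Xi_i(\theta,s)-\Xi(\theta)\|\le6\rho^i. \tag{3}$$
We will also use $\rho^L\le T^{-2}$ and $C^{-1}\log T\le L\le C\log T$.

**Lemma 4 (Blocks).** The map $\Xi$ is continuously differentiable, and $F(\theta)\in\mathcal F$. Moreover:

1. For $i\in\{L-1,L\}$, the pair $(\Xi_i,\partial_\theta\Xi_i)(\theta,s)$ is within $C/T$ of $F(\theta)$. In particular, so is $\mathbb E_{\theta,s}f(\theta,\tau)$.
2. We have $\|f\|\le CL$. If $\|\theta-\theta'\|\le1/L$ and $W=e^{\ell_{\theta'}(\tau)-\ell_\theta(\tau)}$, then $\|f(\theta,\tau)-Wf(\theta',\tau)\|\le CL^2\|\theta-\theta'\|$.
3. For such $\theta,\theta'$, we have $\|F(\theta)-F(\theta')\|\le CL^2\|\theta-\theta'\|+C/T$.

*Proof.* Let $\Gamma_j(s)=\mathbb E_{\theta,s}[\Upsilon_j\nabla\log\pi_\theta(a_0|s)^\top]$. Then $\|\Gamma_0\|\le3L_1$. For $j\ge1$, the Markov property and the zero mean of the score let us replace $\Upsilon_j$ by $\Xi_{j-1}(\theta,s_1)-\Xi(\theta)$. So (3) gives $\|\Gamma_j\|\le6L_1\rho^{j-1}$.

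The likelihood-ratio formula gives
$$\partial_\theta\Xi_i(\theta,s)=\sum_{j=0}^i\mathbb E_{\theta,s}\Gamma_j(s_{i-j}).$$
By Assumption 1, each term is within $C\rho^j\rho^{i-j}$ of $\mathbb E_{\mu_\theta}\Gamma_j$. The sum is therefore within $C(i+1)\rho^i$ of $\sum_{j\ge0}\mathbb E_{\mu_\theta}\Gamma_j$, uniformly in $\theta$ and $s$. By (3) and uniform convergence of the derivatives, this series equals $\partial_\theta\Xi$ and is continuous. Its norm is at most $9L_1/(1-\rho)$. Since $\mathbb E_{\theta,s}f=(\Xi_{L-1},\partial_\theta\Xi_{L-1})$, item 1 follows.

For item 2, $\nabla\ell_\theta$ is bounded by $LL_1$ and is $LL_2$-Lipschitz. Hence $\|f\|\le CL$, $f$ is $CL$-Lipschitz, and $|W-1|\le CL\|\theta-\theta'\|$.

For item 3, take expectations in item 2. Then use item 1 and $\mathbb E_{\theta,s}[Wf(\theta',\tau)]=\mathbb E_{\theta',s}f(\theta',\tau)$. ∎

The next fact is classical [21]; we include a proof.

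**Lemma 5 (Correlation).** If $h$ is bounded and $\mathbb E_{\mu_\theta}h=0$, then $\|\mathcal K_\theta h\|^2\le\rho\|h\|^2$ in $L^2(\mu_\theta)$.

*Proof.* The operator $\mathcal K_\theta$ contracts oscillation by $\rho$. Its adjoint is a conditional expectation, so it does not increase essential oscillation. Both preserve means. Let $A=\mathcal K_\theta^*\mathcal K_\theta$ and $\|h\|=1$. Jensen's inequality for the spectral measure gives
$$\|\mathcal K_\theta h\|^{2i}=(h,Ah)^i\le(h,A^ih)\le\rho^i\operatorname{osc}(h).$$
Take $i$-th roots and let $i\to\infty$. ∎

## C Proof of Lemma 1 (Extrapolation)

The function $\mathsf z$ is smooth in $(\mathbf B,\xi,\gamma)$. So it and its first two derivatives are bounded by $C$ on the compact convex set $\|\mathbf B\|_{\rm op}\le1$, $\|\xi\|\le3$, $0\le\gamma\le1$. This proves the first claim.

Fix $\theta$ and write $\xi=\Xi(\theta)$. By (1), the Bellman equation reads
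$$\mathbb E\big[R-(\phi(s)-\gamma\phi(s'))^\top z_\theta\,\big|\,s\big]=(1-\gamma)c_\theta .$$
Take its mean, and its covariance with $\phi(s)$, under $\mu_\theta$. With $A=\xi_A-(1-\gamma)\xi_\phi\xi_\phi^\top$, we get
$$c_\theta=H\xi_R-\xi_\phi^\top z_\theta,\qquad Az_\theta=\xi_b-\xi_R\xi_\phi. \tag{4}$$
For $y\in\mathbb R^d$ and $h=y^\top(\phi-\xi_\phi)$, Lemma 5 gives
$$y^\top Ay=\|h\|^2-\gamma(h,\mathcal K_\theta h)\ge(1-\sqrt\rho)\,y^\top\Sigma_\theta y .$$

Let $\mathbf B$ be any orthonormal matrix with $z_\theta\in\mathrm{col}(\mathbf B)$ and $\mathbf B^\top\Sigma_\theta\mathbf B\succeq\lambda I$. All singular values of $\mathbf B^\top A\mathbf B$ are then at least $\kappa$, so $\mathrm{inv}$ is the true inverse. By (4),
$$z_\theta=\mathsf z(\mathbf B,\Xi(\theta)). \tag{5}$$
This applies to $\mathbf B=I$ at $\theta_{\rm in}$. It also applies to every orthonormal basis of $\mathrm{col}(\mathbf B^*)$ at every $\theta$. Differentiating in the second case gives $Z(\theta)=\mathsf Z(\mathbf B^*,F(\theta))$, for any such basis.

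By (4), $J(\theta)=H\Xi_R+(\bar\phi-\Xi_\phi)^\top z_\theta$. Hence $c_\theta=\mathsf c(F(\theta),Z(\theta))$ and $\nabla J(\theta)=\mathsf g(F(\theta),Z(\theta))$. Apart from the terms $H\xi_R$ and $HD_R^\top$, both $\mathsf c$ and $\mathsf g$ are sums of linear and bilinear functions of bounded arguments, with coefficients free of $H$. The stated inequality follows. ∎

## D Proof of Lemma 2 (Subspace Analysis)

**Rule A.** Condition on the history before round $j$, and suppose that a given agent probes. Write $\theta=\vartheta_j$ and $Z=Z(\theta)$.

By (1), the expected $L$-step return from $s$ is
$$V_\theta(s)-\gamma^L\mathbb E_{\theta,s}V_\theta(s_L)=(1-\gamma^L)c_\theta+\phi(s)^\top z_\theta-\gamma^L\,\mathbb E_{\theta,s}[\phi(s_L)]^\top z_\theta .$$
The row $\mathbb E[U|s]$ consists of this return and its gradient. By Lemma 4(1), $\mathbb E_{\theta,s}\phi(s_L)$ and its Jacobian are within $C/T$ of quantities that do not depend on $s$. Since $\|Z\|\le C$,
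$$\mathbb E[U|s]=\phi(s)^\top Z+(\text{a row independent of }s)+O(1/T). \tag{6}$$

By Assumption 1, the law of $((s,U),(s',U'))$ is within $2\rho^L$ in total variation of two independent copies with $s\sim\mu_{\theta_{\rm in}}$. For those copies, (6) gives $\mathbb E[y|s,s']=x^\top Z+O(1/T)$, and $\mathbb E\,xx^\top=2\Sigma_{\theta_{\rm in}}$.

Let $Z'$ be determined by the history, with $\|Z'\|\le C$. Expanding the square gives
$$\mathbb E\big[\|y-x^\top Z'\|^2-\|y-x^\top Z\|^2\big]=2\|\Sigma_{\theta_{\rm in}}^{1/2}(Z'-Z)\|^2+O(1/T). \tag{7}$$
This also holds for the actual probe. Indeed, $\|y\|\le CL^2$, so the integrand is at most $CL^2$ in absolute value, and $L^2\rho^L\le C/T$.

We use the following property of exponential weights [18, Section 3.3]. Suppose that in each trial $e^{-\varsigma\cdot\text{loss}}$ is concave on the convex hull of the experts' predictions. Then on every sequence of trials, the total loss of the weighted average prediction exceeds that of any expert by at most $\log|\mathcal N|/\varsigma$.

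The function $v\mapsto\exp(-\|y-v\|^2/(2R_0^2))$ is concave on $\{\|y-v\|\le R_0\}$. Our weighted average prediction is $x^\top\hat Z_j$. Its regret is therefore at most $2R_0^2\log|\mathcal N|\le CL^5$.

Compare it with an expert $\mathbf B^\circ\in\mathcal N$ within $1/T$ of $\mathbf B^*$. By Lemma 1, $\|\mathsf Z(\mathbf B^\circ,\hat F_j)-Z\|\le C(\|e_j\|+1/T)$. Each agent probes with probability $\epsilon$, independently of the past. Apply (7) to both predictions, use $\lambda I\preceq\Sigma_{\theta_{\rm in}}\preceq I$, and sum over agents and rounds:
$$\epsilon K\big\langle2\lambda\Delta^2-C\|e\|^2-C/T\big\rangle\le CL^5 .$$
Since $N\le T/L$, this is (2).

**Rule B.** Fix an agent and let $\xi=\Xi(\theta_{\rm in})$. By (3), $\|\mathbb E\hat\xi-\xi\|\le C/n$. For $i<j$, conditioning on the trajectory up to $s_{i+1}$ gives $|\mathbb E(\Upsilon_i-\xi)^\top(\Upsilon_j-\xi)|\le36\rho^{j-i-1}$. Hence $\mathbb E\|\hat\xi-\xi\|^2\le C/n$.

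The map $\Phi(\cdot)=\mathsf z(I,\cdot)\mathsf z(I,\cdot)^\top$ has bounded first and second derivatives on the ball of radius $3$. Taylor's theorem gives
$$\|\mathbb E\Phi(\hat\xi)-\Phi(\xi)\|\le C/n,\qquad \mathbb E\|\Phi(\hat\xi)-\Phi(\xi)\|^2\le C/n .$$
By (5), $\Phi(\xi)=z_{\theta_{\rm in}}z_{\theta_{\rm in}}^\top$. The agents are independent in this phase, so the server's matrix $\hat S$ satisfies
$$\mathbb E\|\hat S-S\|^2\le C/(nK)+C/n^2 .$$

The matrix $S$ has range $\mathrm{col}(\mathbf B^*)$, and its $r$-th eigenvalue exceeds the next by at least $\nu$. The Davis–Kahan theorem [20, Theorem 2] gives an orthogonal $O$ with
$$\|\hat{\mathbf B}-\mathbf B^*O\|\le2^{3/2}\|\hat S-S\|/\nu .$$
Lemma 1, with the basis $\mathbf B^*O$, gives $\Delta_j\le C(\|e_j\|+\|\hat S-S\|)$. Squaring and summing proves (2). ∎

## E Proof of Lemma 3 (Policy Gradient Analysis)

By Lemma 1, $\|g_j\|\le C$. So $\alpha\|g_j\|\le1/L$ when $\alpha_0$ is small, and Lemma 4 applies to every update. Until we fix $\alpha_0$, the constants below do not depend on it.

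**Tracking error.** Before projection, $\hat F_{j+1}$ equals $(1-\beta)\hat F_j+\zeta_j$, where
$$\zeta_j=\beta f(\vartheta_{j+1},\tau)+(1-\beta)\big(f(\vartheta_{j+1},\tau)-Wf(\vartheta_j,\tau)\big).$$
By Lemma 4, $\|\zeta_j\|\le CL\beta+CL^2\alpha\|g_j\|$. Given the history before the block, the mean of $\zeta_j$ is within $C/T$ of $F(\vartheta_{j+1})-(1-\beta)F(\vartheta_j)$.

Projection does not increase the error. Separate the conditional mean from the variance, and use $\|(1-\beta)e+v\|^2\le(1-\beta)\|e\|^2+\|v\|^2/\beta$. Since $T^{-2}/\beta=\beta^2$, we get
$$\mathbb E\|e_{j+1}\|^2\le(1-\beta)\mathbb E\|e_j\|^2+CL^2\beta^2+CL^4\alpha^2\,\mathbb E\|g_j\|^2 .$$
The initial estimate averages terms bounded by $CL$, each with conditional bias at most $C/T$. So $\mathbb E\|e_0\|^2\le CL^2T^{-1/3}$. Summing the recursion and using $L^4\alpha^2/\beta=\alpha_0^2$ gives
$$\langle\|e\|^2\rangle\le CL^2T^{1/3}+C\alpha_0^2\langle\|g\|^2\rangle. \tag{8}$$

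**Errors within a round.** Put
$$\Lambda_j=\|e_j\|+L^2\alpha\|g_j\|+1/T+\Delta_j/H .$$
Let $\theta$ lie on the segment from $\vartheta_j$ to $\vartheta_{j+1}$. By Lemmas 1 and 4(3), both $\|Hg_j-\nabla J(\theta)\|$ and the norm of the critic error at $\theta$ are at most $CH\Lambda_j$. By (2) and (8),
$$\langle\Lambda^2\rangle\le C\Big(L^2T^{1/3}+\frac{\mathcal MT}{LH^2}\Big)+C\alpha_0^2\langle\|g\|^2\rangle. \tag{9}$$

**Ascent.** By the mean value theorem, for some $\theta$ on that segment,
$$\frac{J(\vartheta_{j+1})-J(\vartheta_j)}H=\frac{\alpha\, g_j^\top\nabla J(\theta)}H\ge\frac\alpha2\big(\|g_j\|^2-C\Lambda_j^2\big).$$
Since $|J|\le H$, summing gives $\langle\|g\|^2\rangle\le4/\alpha+C\langle\Lambda^2\rangle$. Substitute (9), and fix $\alpha_0$ so small that the coefficient of $\langle\|g\|^2\rangle$ on the right is at most $1/2$. Then
$$\langle\|g\|^2\rangle+\langle\Lambda^2\rangle\le C\Big(L^2T^{1/3}+\frac{\mathcal MT}{LH^2}\Big). \tag{10}$$

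**Total error.** At each non-probe step of round $j$, the squared gradient and squared critic error sum to at most $CH^2(\|g_j\|^2+\Lambda_j^2)$. A round has $5L$ steps. By (10), these steps contribute at most $C(H^2L^3T^{-2/3}+\mathcal M)$ to $\bar G_T+\bar X_T$.

Every other step has error at most $CH^2$, by Lemma 1. The expected number of such steps per agent is at most $\varphi T+(\lceil T^{1/3}\rceil+5)L$. Adding the two contributions proves the lemma. ∎

## F Proof of Theorem 1 (Convergence)

Under rule A, $\varphi\le\epsilon$. The definition of $\epsilon$ gives
$$H^2\epsilon\le\frac{HL^3}{\sqrt{TK}},\qquad \frac{L^6}{\epsilon KT}\le\frac{L^6}T+\frac{HL^3}{\sqrt{TK}},$$
and $L^6/T\le CL^3T^{-2/3}$.

Under rule B, $\varphi\le n/T$. The definition of $n$ gives
$$\frac{H^2n}T\le\frac H{\sqrt{TK}}+\frac{2H^2}{T^{2/3}},\qquad \frac1{nK}+\frac1{n^2}\le\frac H{\sqrt{TK}}+\frac1{T^{2/3}} .$$

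In each case, substitute into Lemmas 2 and 3. ∎

## G Proof of Theorem 2 (Lower Bounds)

**Step 1: Values.** Fix an agent, and write $u=u_k$ and $\psi=\theta_2+k\pi/2$. The mean of $O_kv$ is $\frac14(\cos\psi,\sin\psi)^\top$. After one transition, $x$ is symmetric and independent of the next action. So every reward from time $2$ onward has mean $\sigma/4$, and
$$V_\theta(x,w)=\frac{\gamma H\sigma}4+w+\frac\gamma{16}x^\top M_u\binom{\cos\psi}{\sin\psi}. \tag{11}$$
Thus
$$z_\theta=\sqrt2\,\Big(\tfrac\gamma{16}\cos\psi,\ \tfrac\gamma{16}\sin\psi,\ \tfrac\gamma{16}(\cos\psi+u\sin\psi),\ 1\Big)^\top .$$
For a common $u$, these vectors lie in the three-dimensional space $\mathcal U=\{y:y_3=y_1+uy_2\}$. The next state is hidden with probability
$$q(\theta)=6\sigma^2(1-\sigma)^2\le3/8 .$$

**Step 2: Assumptions.** The mean of $w'$ always lies in $[-\frac12,\frac12]$. The current state affects only this mean, and changes it by at most $\frac12$. Hence $\rho=1/4$ is valid.

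The two coordinates of the score are bounded by $4$ and $1$. The Hessian of $\log\pi_\theta$ is diagonal, with entries bounded by $1$ and $2$. This gives Assumption 2.

The sign of $x'$ is a fresh fair coin, so
$$\Sigma_\theta=\tfrac12\operatorname{diag}\Big(\tfrac{1-q}2,\ \tfrac{1-q}2,\ q,\ \mathrm{Var}(w)\Big),\qquad \mathrm{Var}(w)\ge\tfrac34 .$$
At $\theta=0$ we have $q=3/8$, which gives Assumption 3. For $y\in\mathcal U$, we have $\|y\|^2\le3(y_1^2+y_2^2)+y_4^2$. Hence, for every $\theta$,
$$y^\top\Sigma_\theta y\ge\tfrac5{32}(y_1^2+y_2^2)+\tfrac38y_4^2\ge\tfrac1{20}\|y\|^2 .$$
This is Assumption 4.

For a common $u$, the average of $z_0z_0^\top$ over four consecutive agents is $2\operatorname{diag}(\frac{\gamma^2}{512}M_uM_u^\top,1)$. Since $M_u^\top M_u\succeq I$, its three nonzero eigenvalues are at least $2^{-10}$. For $K\ge4$, complete groups of four contain at least half of the agents. This gives Assumption 5.

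**Step 3: Losses.** For (a), (c) and (d), let $\eta$ be the point mass at $(\mathrm e_3,1)$, and let the loss of a step be $\|\nabla J\|^2$. By (11),
$$\mathrm{loss}_u=\frac{\gamma^2H^2}{96}\,q+\frac{\gamma^2}{256}(u\cos\psi-\sin\psi)^2 .$$
For (b), let $\eta$ be the point mass at $(\mathrm e_2,1)$, and add the squared critic error. Then
$$\mathrm{loss}_u\ge\frac{\gamma^2H^2}{96}\,q+\frac{\gamma^2}{256}\cos^2\psi+\Big(\hat z_3-\frac{\sqrt2\gamma}{16}(\cos\psi+u\sin\psi)\Big)^2 .$$
In both cases, for $0<\delta\le1$ and every choice of policy and critic,
$$\mathrm{loss}_{\pm\delta}\ge\frac{H^2q}{384},\qquad \mathrm{loss}_\delta+\mathrm{loss}_{-\delta}\ge\frac{\delta^2}{512}. \tag{12}$$
Indeed, the sum is at least $\frac{\gamma^2}{128}(\delta^2\cos^2\psi+\sin^2\psi)$ in the first case, and at least $\frac{\gamma^2}{128}(\cos^2\psi+2\delta^2\sin^2\psi)$ in the second.

**Step 4: A two-point bound.** Let $I$ be a set of $m$ agents, and suppose that $T\ge mH^2$. Put $\delta^2=H/\sqrt{mT}$, which is at most $1/m$. Consider two instances in which all agents of $I$ have $u_k=\delta$ and $u_k=-\delta$, respectively. Assume that one of the following holds:

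- the other agents have the same parameters in both instances; or
- the agents in $I$ receive no data from the others.

Let $\mathcal L_\pm$ be the expected loss in each instance, averaged over $I$ and over time. We claim that
$$\mathcal L_++\mathcal L_-\ge2^{-10}\delta^2. \tag{13}$$

We may assume that $\mathcal L_+<2^{-10}\delta^2$. Let $N_{\rm hid}$ count the transitions that agents in $I$ make from hidden states. At most $m$ of these begin at an initial state; in (b), $\eta$ is not hidden, so resets add none. Each of the others follows a transition into a hidden state, which at step $t$ has conditional probability $q(\theta^k_t)$. By (12),
$$\delta^2\,\mathbb E_+N_{\rm hid}\le\delta^2\Big(m+\frac{384\,mT\mathcal L_+}{H^2}\Big)\le1+\frac38 .$$

Let $\mathbb P_\pm$ be the joint laws of the algorithm's randomness and the data on which the agents in $I$ may base their decisions. The two laws differ only in the conditional distribution of $w'$ at the transitions counted by $N_{\rm hid}$. There the two means $a,a'$ lie in $[-\frac12,\frac12]$ and differ by at most $\delta/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, each such transition contributes at most
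$$\frac{(a-a')^2}{1-a'^2}\le\frac{\delta^2}3 .$$
By the chain rule, $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{11}{24}$. Pinsker's inequality gives $d_{TV}(\mathbb P_+,\mathbb P_-)\le\frac12$, so the measure $\min(\mathbb P_+,\mathbb P_-)$ has mass at least $\frac12$. Integrating the second inequality of (12) against this measure proves (13).

**Step 5: Conclusion.** For (a) and (b), apply (13) with $I$ the set of all agents, and take the worse of the two instances.

For (c), take the two instances with common $u=\pm\delta$, where $\delta^2=H/\sqrt T$. Apply (13) to each $I=\{k\}$, average over $k$, and take the worse instance.

For (d), draw the $u_k$ independently and uniformly from $\{\pm\delta\}$, again with $\delta^2=H/\sqrt T$. Condition on all parameters except $u_k$, and apply (13) to $I=\{k\}$. Averaging shows that the mean of $\bar G_T$ over these instances is at least $2^{-11}H/\sqrt T$. Some instance attains at least the mean. ∎
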